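# Fractional Posterior Contraction for Covariate-Assisted Graph Learning: A Short Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Ni, Pati and Mallick gave a contraction theorem for the fractional posterior of a covariate-dependent mixture of Gaussian graphical models. Their proof rests on a long estimate of the prior mass of a Kullback–Leibler neighborhood. In this article, we replace that estimate, and the general contraction theorem that uses it, by one application of the Cauchy–Schwarz inequality. Pairing each natural parameter with its reflection through the truth bounds the posterior normalizing constant from below for every sample. The theorem then follows from Markov's inequality. When the true density has exactly the fitted number of components, an additional identifiability argument gives the bound with $n\epsilon_n^2$ in place of $\epsilon_n^2$, with the same constants and for arbitrary graphs. This covers dense graphs, for which the prior mass condition fails. We also give a short proof of the accompanying prior support theorem.

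*Keywords:* Fractional posterior; Gaussian graphical model; G-Wishart prior; finite mixture; posterior contraction rate.

## 1 Introduction

Mixtures of Gaussian graphical models describe populations whose members need not share one conditional independence structure. In the PxG model of Niu et al. (2024), a $p$-dimensional covariate determines the probabilities with which a $q$-dimensional response follows each of $K$ graphs. Their main theorem (Theorem 3.2; we refer throughout to the arXiv version) states that the fractional posterior contracts at the rate $\epsilon_n=\{K(p+q)\log n/n\}^{1/2}$. Our aim is a short and self-contained proof.

**Existing literature on fractional posteriors for mixtures.** The expected numerator of a fractional posterior can be computed exactly, an observation that goes back to Walker and Hjort (2001). The work therefore lies in the denominator. Bhattacharya et al. (2019) control it through the prior mass of a set on which two moments of the log-likelihood ratio are small. Niu et al. (2024) estimate this mass by the methods of Shen et al. (2013) and Norets and Pati (2017). They perturb eigenvalues and eigenvectors, bound total variation distances, truncate the sample space, and convert Hellinger bounds into Kullback–Leibler (KL) bounds.

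The shortest earlier route for mixtures that we know is that of Chérief-Abdellatif and Alquier (2018). It combines a PAC-Bayes inequality, the log-sum inequality, and KL estimates for the weights and for each component. It bounds the expected posterior risk, whereas the theorem considered here asserts a posterior tail that is exponential in the radius.

**Outline of the proposed proof.** In natural parameters, the data enter each mixture component through an exponent that is linear in the parameter. Opposite perturbations of this exponent cancel, so that

$$\sqrt{p_{\Theta_0+h}(z)\,p_{\Theta_0-h}(z)}\ \ge\ e^{-C\|h\|^2}\,p_{\Theta_0}(z)$$

for all small $h$ and *every* observation $z$. Integrating over a ball of radius of order $n^{-1/2}$ gives a nonrandom lower bound for the denominator.

The ingredients have precedents. The display comes from the familiar convexity of log-sum-exp. Bounding a marginal likelihood for every sample, by a curvature bound and a centered average, is a technique from online prediction (Kakade and Ng, 2004; see also Takeuchi and Barron, 2024). For mixtures, lower bounds of the same order were obtained by variational methods in Watanabe and Watanabe (2006) and Wang and Yang (2024).

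Our refinement for exactly $K$ components uses two further known ideas. One is the identifiability argument of Yakowitz and Spragins (1968), Chen (1995) and Ho and Nguyen (2015), which we reprove in the form needed. The other is the cancellation of prior volumes between numerator and denominator (Ghosal et al., 2000; Khribch and Alquier, 2024).

**Novelties of the proposed proof.** **(1) Simplicity.** Appendix B is the entire proof of the theorem stated by Niu et al. It uses no KL or Hellinger estimate, no moment of the log-likelihood ratio, no truncation, and no general contraction or PAC-Bayes theorem. **(2) Strength.** Appendix C gives a sharper bound, which for dense graphs cannot be obtained by verifying the usual prior mass condition.

We fix notation in §2, state the results in §3, and discuss their scope in §4. The proofs are in the appendices.

## 2 General Formulation

Write $z=(x,y)\in\mathbb R^p\times\mathbb R^q$ for a covariate and a response. With $K$ components, the PxG joint density is

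$$p_\Theta(z)=\sum_{j=1}^K\pi_j\phi_j(z),\qquad \phi_j(z)=N_p(x;\mu_j,\Sigma_j^x)\,N_q(y;0,\Omega_j^{-1}). \tag{2.1}$$

Here $\Sigma_j^x$ is diagonal, and the nonzero off-diagonal entries of $\Omega_j$ define a graph $G_j$.

We describe the $j$th component by its natural parameters

$$b_j=(\Sigma_j^x)^{-1}\mu_j,\qquad Q_j=\operatorname{diag}\{(\Sigma_j^x)^{-1},\Omega_j\}.$$

Let $\xi=(b_j,Q_j)_{j=1}^K$, and regard $\Theta=(\boldsymbol\pi,\xi)$ as a point of a Euclidean space. Then

$$\pi_j\phi_j(z)=w_j(\Theta)\,e^{g_j(\Theta,z)},\qquad w_j(\Theta)=\pi_j\phi_j(0),\qquad g_j(\Theta,z)=b_j^Tx-\tfrac12z^TQ_jz. \tag{2.2}$$

The factor $w_j$ is smooth and free of $z$, and the exponent $g_j$ is linear in $\Theta$.

Fix $\alpha\in(0,1)$. Let $z_1,\dots,z_n$ be independent with density $p_0=p_{\Theta_0}$, and let $\mathbb P_0$ and $\mathbb E_0$ denote their law and expectation. Define

$$R(\Theta)=-\log\int p_\Theta^\alpha\,p_0^{1-\alpha},\qquad L_n(\Theta)=\prod_{i=1}^n\Big\{\frac{p_\Theta(z_i)}{p_0(z_i)}\Big\}^{\alpha}.$$

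The $\alpha$-divergence is $D_\alpha(p_\Theta,p_0)=R(\Theta)/(1-\alpha)$. Given a prior $\Pi$, the fractional posterior is

$$\Pi_{n,\alpha}(A)=\frac1{Z_n}\int_AL_n\,d\Pi,\qquad Z_n=\int L_n\,d\Pi.$$

By independence,

$$\mathbb E_0L_n(\Theta)=e^{-nR(\Theta)}. \tag{2.3}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$, $\Theta_0$ and $\Pi$.

## 3 Theoretical Properties of the PxG Model

### 3.1 Prior support

We first record the support theorem, which is independent of the main result. Let $x$ be a scalar. Under (2.1), the conditional covariance of $y$ is $\sum_j\pi_j(x)\Omega_j^{-1}$, where the weights $\pi_j(x)\propto\pi_jN(x;\mu_j,\sigma_j^2)$ sum to one.

**Theorem 3.1** (Prior large support). *Let $\Sigma_0$ be a uniformly continuous map from a bounded interval $I$ to the positive definite $q\times q$ matrices. For each $\epsilon>0$ there is a $K$ such that every prior with full support on the $K$-component parameter space satisfies*

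$$\Pi\Big\{\sup_{x\in I}\Big\|\Sigma_0(x)-\sum_{j=1}^K\pi_j(x)\Omega_j^{-1}\Big\|<\epsilon\Big\}>0.$$

*Proof.* See Appendix A. ∎

This implies the integrated-norm conclusion for Hölder functions in Theorem 3.1 of Niu et al. (2024). Their "absolutely continuous" prior must be understood to have full support, as it is in their proof. Otherwise it could confine every $\Omega_j^{-1}$ to a small neighborhood of a wrong matrix.

### 3.2 Posterior contraction rates

The following assumptions are those of Niu et al. (2024).

**Assumption 3.1** (True density). *The integers $K,p,q$ are fixed, and $p_0$ has the form (2.1), with weights $\boldsymbol\pi_0=(\pi_{0j})$, components $\phi_{0j}$ and graphs $G_0=(G_{0j})$.*

Their bounds on the true eigenvalues and variances hold automatically for a fixed $\Theta_0$. We say that $p_0$ has *exactly $K$ components* if the $\pi_{0j}$ are positive and the $\phi_{0j}$ are distinct.

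**Assumption 3.2** (Prior). *The weights are Dirichlet$(\gamma,\dots,\gamma)$ for some $\gamma>0$. Independently, the entries of each $\mu_j$ have normal priors, the diagonal entries of each $\Sigma_j^x$ have inverse-gamma priors, and each $\Omega_j$ is G-Wishart given $G_j$. Edges are included independently, with probabilities in $(0,1)$.*

For graphs $G=(G_1,\dots,G_K)$, let $H_G$ be the affine space defined by $\sum_j\pi_j=1$ and by the zeros that the model and $G$ impose on the symmetric matrices $Q_j$. If $|G_j|$ is the number of edges of $G_j$, its dimension is

$$d_G=K-1+K(2p+q)+\sum_{j=1}^K|G_j|.$$

Put $d=d_{G_0}$. Since $(\mu,\sigma^2)\mapsto(\mu/\sigma^2,1/\sigma^2)$ is a diffeomorphism, Assumption 3.2 has the following consequence.

**(P)** The prior is a finite sum of measures, one on each $H_G$. Each has a Lebesgue density on $H_G$ that is positive and continuous where all weights are positive and all $Q_j$ are positive definite.

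**Theorem 3.2** (Contraction of the fractional posterior). *Suppose Assumptions 3.1 and 3.2 hold, and put*

$$\epsilon_n^2=\frac{K(p+q)\log n}{n},\qquad A_n=\Big\{\Theta:\ D_\alpha(p_\Theta,p_0)\ge\frac{D+3t}{1-\alpha}\,\epsilon_n^2\Big\}.$$

*There are $n_0$ and $M$, depending only on $\alpha$, $\Theta_0$ and $\Pi$, such that the following hold for all $n\ge n_0$, $D\ge2$ and $t>0$.*

*(a) We have*

$$\mathbb P_0\big\{\Pi_{n,\alpha}(A_n)\le e^{-t\epsilon_n^2}\big\}\ \ge\ 1-\frac{2}{(D-1+t)^2\epsilon_n^2}. \tag{3.1}$$

*If $D+3t\ge M$, we have the stronger bound*

$$\mathbb P_0\big\{\Pi_{n,\alpha}(A_n)\le e^{-tn\epsilon_n^2}\big\}\ \ge\ 1-\frac{2}{(D-1+t)^2\,n\epsilon_n^2}. \tag{3.2}$$

*(b) If $p_0$ has exactly $K$ components, then (3.2) holds without the restriction $D+3t\ge M$.*

*Proof.* See Appendix B for (a) and Appendix C for (b). ∎

Inequality (3.1) is Theorem 3.2 of Niu et al. (2024). The requirement that $n$ be large appears in their proof, although not in their statement.

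Comparison with the theorem of Bhattacharya et al. (2019) that they invoke suggests that two factors of $n$ were dropped, and that (3.2) was intended. Part (b) proves this reading as well, with unchanged constants, in the setting their paper describes: the number of true components is known.

## 4 Discussion

Part (b) is out of reach of the usual prior mass condition. By Jensen's inequality, $R(\Theta)\le\alpha\,\mathrm{KL}(p_0\|p_\Theta)$. If $p_0$ has exactly $K$ components, Lemma C.1 with $\lambda=\epsilon_n^{-2}$ therefore gives, for large $n$,

$$\Pi\{\mathrm{KL}(p_0\|p_\Theta)\le\epsilon_n^2\}\le C(\log n/n)^{d/2}.$$

The condition requires this mass to be at least $e^{-n\epsilon_n^2}=n^{-K(p+q)}$. It thus fails whenever $d>2K(p+q)$, for instance for complete graphs with $q\ge4$. In particular, the auxiliary Theorem C.1 of Niu et al. (2024) does not hold as stated. Its proof constrains the eigenvectors of the covariance matrices but omits the prior probability of that constraint.

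The contraction theorem survives because the volume factor $n^{-d/2}$ cancels between numerator and denominator. Indeed, Appendix C gives the rate $n^{-1/2}$, with no logarithm.

Our constants depend on $\Theta_0$, and we make no claim for growing $K$, $p$ or $q$. If $p_0$ has fewer than $K$ components, we obtain (3.1) in full, but its strengthening (3.2) only for $D+3t\ge M$. This still gives the rate $\epsilon_n$.

## Appendix A. Proof of Theorem 3.1

We use Nadaraya–Watson weights on a grid. Choose $\delta>0$ so that $\|\Sigma_0(x)-\Sigma_0(x')\|\le\epsilon/2$ whenever $|x-x'|\le2\delta$. Choose $\mu_1,\dots,\mu_K\in I$ so that every point of $I$ is within $\delta$ of one of them. Set $\pi_j=1/K$, $\sigma_j=\sigma$ and $\Omega_j^{-1}=\Sigma_0(\mu_j)$.

If $|x-\mu_j|>2\delta$, comparison with the center nearest to $x$ gives $\pi_j(x)\le e^{-3\delta^2/(2\sigma^2)}$. Hence

$$\sup_{x\in I}\Big\|\Sigma_0(x)-\sum_j\pi_j(x)\Omega_j^{-1}\Big\|\le\frac\epsilon2+2Ke^{-3\delta^2/(2\sigma^2)}\sup_I\|\Sigma_0\|,$$

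which is less than $\epsilon$ for small $\sigma$. Since $I$ is bounded, the left side is continuous in the parameters. The event in the theorem is therefore open and nonempty, so it has positive prior probability. ∎

## Appendix B. Proof of Theorem 3.2(a)

**Lemma B.1** (Reflection bound). *There are $a,c>0$ such that $Z_n\ge cn^{-a}$ for every $n\ge1$ and every sample. If all true weights are positive, one can take $a=d/2$.*

*Proof.* Suppose first that all true weights are positive, and let $h$ range over the $d$-dimensional linear space $H_{G_0}-\Theta_0$. By (P), for some $\eta>0$ the prior density on $H_{G_0}$ is at least $c$ on the ball $\{\Theta_0+h:\|h\|\le\eta\}$.

The linear terms in the Taylor expansions of $\log w_j(\Theta_0+h)$ and $\log w_j(\Theta_0-h)$ cancel. After decreasing $\eta$ if necessary, we thus have

$$\sqrt{w_j(\Theta_0+h)\,w_j(\Theta_0-h)}\ge e^{-C\|h\|^2}w_j(\Theta_0),\qquad\|h\|\le\eta.$$

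By (2.2), the Cauchy–Schwarz inequality and the linearity of $g_j$, for every $z$,

$$\sqrt{p_{\Theta_0+h}(z)\,p_{\Theta_0-h}(z)}\ \ge\ \sum_{j=1}^K\sqrt{w_j(\Theta_0+h)\,w_j(\Theta_0-h)}\;e^{g_j(\Theta_0,z)}\ \ge\ e^{-C\|h\|^2}p_0(z).$$

Multiplying over the sample and using the arithmetic–geometric mean inequality gives

$$L_n(\Theta_0+h)+L_n(\Theta_0-h)\ge2e^{-\alpha Cn\|h\|^2}.$$

Integration over the symmetric ball $\|h\|\le\eta/\sqrt n$ yields $Z_n\ge cn^{-d/2}$.

If some true weights vanish, let $h$ move only $\xi$. The terms with $\pi_{0j}=0$ drop out, and the same argument gives $\int L_n(\boldsymbol\pi_0,\xi)\,\Pi(d\xi)\ge cn^{-d/2}$. Now consider the weights $\boldsymbol\pi=(n\boldsymbol\pi_0+u)/(n+1)$, with $u$ in the simplex. They satisfy

$$L_n(\boldsymbol\pi,\xi)\ge\Big(\frac n{n+1}\Big)^{\alpha n}L_n(\boldsymbol\pi_0,\xi)\ge e^{-1}L_n(\boldsymbol\pi_0,\xi).$$

These weights have Dirichlet probability at least $cn^{-K(\gamma+1)}$, because $\pi_j^{\gamma-1}\ge\pi_j^\gamma\ge\{u_j/(n+1)\}^\gamma$ and $u\mapsto\boldsymbol\pi$ has Jacobian $(n+1)^{1-K}$. Since $\boldsymbol\pi$ and $\xi$ are independent, the lemma holds with $a=d/2+K(\gamma+1)$. ∎

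*Proof of Theorem 3.2(a).* Lemma B.1, Tonelli's theorem and (2.3) give, for $s\ge0$,

$$\mathbb E_0\Pi_{n,\alpha}(nR\ge s)\le Cn^a\int_{\{nR\ge s\}}e^{-nR}\,d\Pi. \tag{B.1}$$

The integral is at most $e^{-s}$. Hence, for $s\ge2a\log n$,

$$\mathbb E_0\Pi_{n,\alpha}(nR\ge s)\le Ce^{-s/2}. \tag{B.2}$$

Put $\ell=n\epsilon_n^2$ and $M=2a/\{K(p+q)\}$. Then $A_n=\{nR\ge s\}$ for $s=(D+3t)\ell$.

If $D+3t\ge M$, then (B.2) applies to this $s$. By Markov's inequality and the bound $e^{-r}\le2/r^2$ for $r>0$,

$$\mathbb P_0\big\{\Pi_{n,\alpha}(A_n)>e^{-t\ell}\big\}\le Ce^{-(D+t)\ell/2}\le\frac{8C}{(D+t)^2\ell^2}\le\frac2{(D-1+t)^2\ell} \tag{B.3}$$

as soon as $\ell\ge4C$. This is (3.2), which implies (3.1).

If $D+3t<M$, the right side of (3.1) is negative as soon as $M^2\epsilon_n^2\le2$, so (3.1) holds in this case too. Neither condition on $n$ involves $D$ or $t$. ∎

## Appendix C. Proof of Theorem 3.2(b)

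**Lemma C.1.** *If $p_0$ has exactly $K$ components, then $\int e^{-\lambda R/2}\,d\Pi\le C\lambda^{-d/2}$ for all $\lambda\ge1$.*

Granting the lemma, (B.1) with $a=d/2$ gives

$$\mathbb E_0\Pi_{n,\alpha}(nR\ge s)\le Cn^{d/2}e^{-s/2}\int e^{-nR/2}\,d\Pi\le Ce^{-s/2}$$

for every $s\ge0$. Thus (B.3) holds for all $D\ge2$ and $t>0$ once $n$ is large, which proves (b).

*Proof of Lemma C.1.* We use the following classical fact.

**(F)** If $\psi_1,\dots,\psi_k$ are distinct Gaussian densities and $P_1,\dots,P_k$ are nonzero polynomials, then $\sum_jP_j\psi_j\not\equiv0$.

To see this, choose a point $u$ at which no $P_j$ vanishes and the distinct polynomials $\log\{\psi_j/\psi_j(0)\}$ take distinct values. On the ray $z=ru$, each $P_j$ is a nonzero polynomial in $r$, and each $\log(\psi_i/\psi_j)$ with $i\ne j$ is a nonconstant one. Hence one term dominates all the others as $r\to\infty$.

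Let $\delta(\Theta)$ be the distance from $\Theta$ to the nearest of the $K!$ relabelings of $\Theta_0$. We claim that

$$\|p_\Theta-p_0\|_1\ge c\min\{1,\delta(\Theta)\}\quad\text{for all }\Theta. \tag{C.1}$$

Otherwise there are $\Theta_m$ with $\|p_{\Theta_m}-p_0\|_1<\min\{1,\delta(\Theta_m)\}/m$. We pass to subsequences freely, and assume first that the weights converge to some $\boldsymbol\pi^*$.

If $\pi_j^*>0$, the $j$th component of $\Theta_m$ is eventually at most $2p_{\Theta_m}/\pi_j^*$. Since $p_{\Theta_m}\to p_0$ in $L_1$, these Gaussians are tight and every weak limit has a density. Their means and covariances therefore converge along a subsequence to those of a nonsingular Gaussian $\phi_j^*$. It follows that $p_0=\sum_{\pi_j^*>0}\pi_j^*\phi_j^*$. By (F), this sum must contain all $K$ true components with their true weights. So $\Theta_m\to\Theta_0$ after relabeling.

We may now assume that $(\Theta_m-\Theta_0)/\delta(\Theta_m)$ converges to a unit vector $v$. The functions $(p_{\Theta_m}-p_0)/\delta(\Theta_m)$ tend to zero in $L_1$. By (2.2), they tend pointwise to the directional derivative

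$$\sum_{j=1}^K\big\{\partial_v\log w_j(\Theta_0)+g_j(v,z)\big\}\,\pi_{0j}\phi_{0j}(z).$$

This continuous function vanishes by Fatou's lemma, so each polynomial in braces vanishes by (F). Its nonconstant part is $g_j(v,\cdot)$, and hence the $\xi$-coordinates of $v$ are zero. Its constant term is then the $\pi_j$-coordinate of $v$ divided by $\pi_{0j}$. Thus $v=0$, a contradiction that proves (C.1).

Pinsker's inequality for the Rényi divergence states that $D_\alpha(f,g)\ge\frac\alpha2\|f-g\|_1^2$ for densities $f,g$ and $\alpha\in(0,1)$ (due to Gilardoni; see van Erven and Harremoës, 2014, Theorem 31). With (C.1), it gives $R\ge c\min\{1,\delta^2\}$.

Finally, place a small closed ball around each relabeling $\Theta'$ of $\Theta_0$. Choose it so that the weights stay positive, the $Q_j$ stay positive definite, and their nonzero entries stay nonzero. If this ball meets $H_G$, then $G$ contains all edges of $\Theta'$, so $\Theta'\in H_G$ and $d_G\ge d$. By (P), the prior densities are bounded on these balls, and $R\ge c$ outside them. Therefore

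$$\int e^{-\lambda R/2}\,d\Pi\ \le\ e^{-c\lambda}+C\sum_{G:\,d_G\ge d}\ \int_{\mathbb R^{d_G}}e^{-c\lambda\|h\|^2}\,dh\ \le\ C\lambda^{-d/2}.\qquad∎$$

## References

Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics*, 47:39–66.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23:221–233.

Chérief-Abdellatif, B.-E. and Alquier, P. (2018). Consistency of variational Bayes inference for estimation and model selection in mixtures. *Electronic Journal of Statistics*, 12:2995–3035.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531.

Ho, N. and Nguyen, X. (2015). Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.

Kakade, S. M. and Ng, A. Y. (2004). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems*, 17.

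Khribch, E. M. and Alquier, P. (2024). Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539.

Niu, Y., Ni, Y., Pati, D., and Mallick, B. K. (2024). Covariate-assisted Bayesian graph learning for heterogeneous data. *Journal of the American Statistical Association*, 119:1985–1999. arXiv:2308.07806.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 33:980–1012.

Shen, W., Tokdar, S. T., and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100:623–640.

Takeuchi, J. and Barron, A. R. (2024). Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.

van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60:3797–3820.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society, Series B*, 63:811–821.

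Wang, C. and Yang, Y. (2024). Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.

Watanabe, K. and Watanabe, S. (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *Journal of Machine Learning Research*, 7:625–644.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39:209–214.
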